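# Prior information without a trade-off: exact confidence regions for the coefficient of a normal regressor, given unlabeled rows or randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence regions for one coefficient of the normal linear model that can use any estimator of, or prior distribution for, the other coefficients. The regressor of interest is assumed to be normal given the other regressors. It is either randomized, or has an unknown regression on them and is also observed on rows with no response. We assume that the residual degrees of freedom, and the information supplied by the randomization or the extra rows, are proportional to the sample size $n$. For all $n$ above a threshold that depends on neither the estimator nor the parameters, the region has exact coverage, averaged over the regressor. It also covers every false value with strictly smaller probability than the $t$-interval, at every parameter value. For any sequence of priors satisfying a weak bound on the signal-to-noise ratio, its prior expected width is asymptotically optimal, in a local minimax sense, among constant-coverage procedures. The optimal width is an explicit function of the leverages and the Bayes prediction error. Width means Lebesgue measure, as the regions are not shown to be connected.

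## 1 Introduction

Consider the normal linear model
$$y\sim N_n(x\beta+Z\gamma,\ \sigma^2I),\tag{1}$$
in which $\beta$ is the coefficient of interest and $Z$ holds $p$ other regressors. The standard interval for $\beta$ is the $t$-interval $\mathcal C_t$, which for a fixed design is uniformly most accurate unbiased (UMAU). It has *constant coverage*, meaning that
$$\Pr(\beta\in\mathcal C)=1-\alpha\quad\text{for all parameter values.}\tag{2}$$
When $p$ is a sizable fraction of $n$ this interval is wide, and it stays wide even if $\gamma$ is sparse or otherwise easy to estimate.

Hoff and Yu (2019) showed how to use a normal prior distribution to reduce the average width while keeping (2). Their "frequentist, assisted by Bayes" (FAB) intervals raise three questions. First, FAB intervals are shorter where the prior is right and longer where it is wrong. Is this trade-off necessary? Second, what can be attained with priors that are not normal, such as sparse priors? Third, in their sparse simulation the FAB intervals had 85% of the usual width, while the low dimensional projection (LDP) intervals of Zhang and Zhang (2014) had 43%. The LDP intervals lost their coverage without sparsity, and Hoff and Yu conjectured a connection between LDP and FAB under a sparse prior. Can a procedure that satisfies (2) be as narrow as LDP?

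In this article we answer these questions when $x$ is normally distributed given $Z$ and probabilities are averaged over $x$. The regression of $x$ on $Z$ may be completely unknown, provided that $(x,Z)$ is also observed on enough rows without a response. From any estimator $f$ of $Z\gamma$ we build a region $\mathcal C_f$. When $p$ and $n-p$ are proportional to $n$, and $n$ is large, this region satisfies (2) and
$$\Pr(b\in\mathcal C_f)<\Pr(b\in\mathcal C_t)\quad\text{for all }b\ne\beta\text{ and all parameter values.}\tag{3}$$
There is no remainder term in (2) or (3), however poor the estimator may be. If the estimator is good, then under weak bounds on the parameters the expected width is asymptotically at most
$$\frac{2z_{1-\alpha/2}\,\sigma}{\kappa\sqrt{n-\text{total leverage}-\text{prediction error}}}.\tag{4}$$
Here $\kappa^2$ is the conditional variance of the regressor, and the two deductions from $n$ are defined below. For the $t$-interval they add up to about $p$. When $f$ is the posterior mean, the prior expectation of (4) is also a local minimax lower bound for all constant-coverage procedures. The prior need not have independent coordinates, be sparse or have a limit.

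Section 2 reviews the FAB construction and describes the model. Section 3 gives the procedure and its properties, Section 4 works out two examples, and Section 5 discusses limitations. Proofs are in the appendix.

Several lines of work are related. For fixed designs, Sengupta and Janson (2024) use the lasso to obtain exact tests that behave under sparsity like one-sided $t$-tests. Cortinovis and Caron (2024) use heavy-tailed priors to bound the width of FAB regions. Neither method is claimed to improve on the usual interval everywhere, and Kabaila, Giri and Leeb (2010) and Leeb and Kabaila (2017) prove admissibility results for that interval. With known variance, the fixed-design saving at the 95% level cannot exceed about 15% (Pratt, 1961; Armstrong and Kolesár, 2018).

For random designs, Brown (1990) and Spiess (2017) showed that shrinking nuisance coefficients uniformly improves the *point estimate* of a single coefficient. Our Lemma 3 applies their idea to a test. Exact tests based on arbitrary fitted values come from the conditional randomization test (Candès et al., 2018; Liu et al., 2022; Celentano, Montanari and Wei, 2023). Huang and Janson (2020) remove unknown design parameters by conditioning, with the help of unlabeled rows. Wang and Janson (2022) study the limiting power of particular statistics, also with unlabeled rows, and Katsevich and Ramdas (2022) identify the most powerful conditional test against a point alternative. The exactness of our statistic (9) is an instance of these ideas. To our knowledge, the contributions here are that (3) and (4) can hold together for an arbitrary estimator, and that (4) is sharp for an arbitrary prior.

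## 2 Review of FAB intervals and the random-design model

A confidence region is a family of tests, one for each hypothesis $\beta=b$. Its expected width is (Pratt, 1961)
$$\mathrm E|\mathcal C|=\int\Pr(b\in\mathcal C)\,db.\tag{5}$$
In particular, (3) implies a strictly smaller expected width at every parameter value. The FAB intervals of Pratt (1963), Yu and Hoff (2018) and Hoff and Yu (2019) reduce a prior average of (5) by dividing $\alpha$ unequally between the two tails of the usual statistic. Our regions also compare the $t$-statistic with two data-dependent cutoffs. The difference is that the two tail probabilities need to sum to $\alpha$ only on average over $x$.

Let $Z$ have rank $p$, and put $m=n-p$ and $q=m-1$. In addition to (1) we observe $N$ unlabeled rows $(\tilde x,\tilde Z)$. We treat $Z$ and $\tilde Z$ as fixed and assume
$$\begin{pmatrix}x\\ \tilde x\end{pmatrix}\sim N_{n+N}\left(\begin{pmatrix}Z\\ \tilde Z\end{pmatrix}\eta,\ \kappa^2I\right),\tag{6}$$
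independently of the errors in (1). All of $(\beta,\gamma,\sigma,\eta,\kappa)$ are unknown. By conditioning on $(Z,\tilde Z)$, this covers designs with independent mean-zero normal rows and a common unknown covariance matrix.

We identify the column space of $Z$ with $\mathbb R^p$ and its orthogonal complement with $\mathbb R^m$, and write $v_1$ and $v_2$ for the two parts of a vector $v\in\mathbb R^n$. Let $\mu=Z\gamma$ and $\nu=Z\eta$. Let $\hat\eta$ be the least-squares estimate from all $n+N$ rows, and put $\hat x=Z\hat\eta$ and $w=x_1-\hat x$. As operators on the column space, define
$$H=Z(Z^\top Z+\tilde Z^\top\tilde Z)^{-1}Z^\top,\qquad B=I_p-H.$$
Then $0\preceq B\preceq I_p$, and
$$\hat x\sim N_p(\nu,\kappa^2H),\qquad w\sim N_p(0,\kappa^2B),\qquad x_2\sim N_m(0,\kappa^2I)$$
are independent. We write $|v|_B^2=v^\top Bv$ and define the *effective sample size*
$$n_*=m+\operatorname{tr}B=n-\operatorname{tr}H.$$
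The quantity $\operatorname{tr}H$ is the total leverage of the labeled rows in the pooled design. For exchangeable rows its expectation is $np/(n+N)$. We also allow a *randomized regressor*, for which $\eta=0$ is known. In that case we set $\hat x=\nu=0$, $H=0$ and $B=I_p$, so that $n_*=n$.

To test $\beta=b$, let $u=y-bx$ and define
$$R=\frac{x_2^\top u_2}{|x_2||u_2|},\qquad \hat\sigma^2=\frac{|u_2|^2}{m},\qquad s^2=\frac{|x_2|^2(1-R^2)}{q},\qquad T=\frac{x_2^\top u_2}{s|u_2|}.\tag{7}$$
Then $T$ is the usual $t$-statistic. We write $t$ and $z$ for the $1-\alpha/2$ quantiles of the $t_q$ and standard normal distributions.

Given $(x,\tilde x,u_1,|u_2|)$, the density of $R$ is proportional to $e^{kr}\psi(r)$. Here $k=(\beta-b)|x_2||u_2|/\sigma^2$, and $\psi(r)\propto(1-r^2)^{(m-3)/2}$ is the null density. The following classical fact (see Ferguson, 1967, Section 5.3) lets us use auxiliary randomization and then remove it.

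**Lemma 1.** *Suppose a test accepts with probability $\chi(R)$, where the function $\chi$ may depend on $(x,\tilde x,u_1,|u_2|)$. Choose $r_-\le r_+$ so that $\chi$ and the indicator of $[r_-,r_+]$ have the same integrals against $\psi(r)$ and against $r\psi(r)$. The test that accepts when $r_-\le R\le r_+$ has the same acceptance probability if $\beta=b$, and no larger an acceptance probability otherwise.*

Finally, condition on $\hat x$, divide $(w,x_2)$ by $\kappa$ and divide $u$ by $\sigma$. This gives the *reduced model*
$$w\sim N_p(0,B),\quad x_2\sim N_m(0,I),\quad u_1=\theta+\delta w+\epsilon_1,\quad u_2=\delta x_2+\epsilon_2.\tag{8}$$
Here $\epsilon\sim N_n(0,I)$, $\delta=(\beta-b)\kappa/\sigma$ and $\theta=\{\mu+(\beta-b)\hat x\}/\sigma$.

## 3 Guarded FAB regions for a regression coefficient

We fix $\alpha\in(0,1)$ and $c_0>0$, and use the following conditions on the design:

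- **D1.** $m\ge c_0n$.
- **D2.** $\operatorname{tr}B\ge c_0n$.

Roughly, D2 says that $p$ and $N$ are both at least proportional to $n$. For a randomized regressor it says that $p\ge c_0n$.

### 3.1 Construction and uniform improvement

Let $f:\mathbb R^p\times(0,\infty)\to\mathbb R^p$ be any measurable function. We regard $f(u_1,\hat\sigma)$ as an estimate of $\mu$ under the hypothesis $\beta=b$. It might be a lasso fit, an empirical Bayes ridge fit or a posterior mean.

Draw $\omega\sim N_p(0,I)$ independently of the data, let $a=n^{-4/15}$, and set
$$U=u_1+a\hat\sigma\omega,\qquad G=U-f(U,\hat\sigma).$$
The least-squares residual has no component in the column space of $Z$, but the residual $G$ does. We use this component in the statistic
$$T_G=\frac{x_2^\top u_2+w^\top G}{s\,(|u_2|^2+|G|_B^2)^{1/2}}.\tag{9}$$
If $\beta=b$ then $(w,x_2)$ is independent of $(u,\omega)$. Given $(u,\omega)$, both $T$ and $T_G$ then have the $t_q$ distribution.

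A poor estimator can make $T_G$ much less powerful than $T$. We therefore estimate the reduction in loss that $f$ achieves over least squares, using
$$\hat D=2a^{-1}\hat\sigma\,\omega^\top BG-|G|_B^2.$$
Estimates of this type are due to Ramani, Blu and Unser (2008). Our analysis uses the independence that underlies the coupled bootstrap of Oliveira, Lei and Tibshirani (2021). With $F=w^\top B^+w/(s^2\operatorname{rank}B)$, define the events
$$\mathcal A=\left\{\hat D\ge\frac{|u_2|^2}{\log n},\ \ |u_1|\le e^{n^{1/3}}|u_2|\right\},\qquad \mathcal H=\left\{|T|\le\log n,\ \ F\le1+n^{-1/4}\right\}.$$
The *plug-in test* is as follows.

- Outside $\mathcal A$, accept if $|T|\le t$.
- On $\mathcal A$, accept if $\mathcal H$ occurs and $|T_G|\le t'$. Here $t'$ is the smallest number for which this event has null probability $1-\alpha$ given $(u,\omega)$.

The cutoff $t'$ exists for large $n$ and depends on the data only through $|G|_B/|u_2|$. The plug-in test has exact level $\alpha$. It may have less power than the $t$-test, and we measure the deficit on the scale
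$$\Xi(\delta,\theta)=\frac{\delta^2}{(1+\delta^2)^{m/2+2}\,(1+|\theta|^2)}.$$

**Lemma 2.** *Assume D1 and D2. For $n\ge n_0(\alpha,c_0)$, every $f$ and every $(\delta,\theta)$ in (8), the power of the plug-in test is at least that of the $t$-test minus $e^{-n^{2/5}}\Xi(\delta,\theta)$.*

A second test covers this deficit. Let $\Pi$ be the $3\times p$ matrix whose rows are three leading orthonormal eigenvectors of $B$, each divided by the square root of its eigenvalue. Put $x_3=\Pi w$, $u_3=\Pi u_1$ and
$$h=\frac{|x_2|\,|u_2|\;x_3^\top u_3}{(|x_2|^2+|x_3|^2)(|u_2|^2+|u_3|^2)}\in[-\tfrac14,\tfrac14].$$
This statistic is built from the shrinkage function of Stein (1956). For small $\zeta$, define $r_\pm(\zeta)$ by
$$\int_{r_-(\zeta)}^{r_+(\zeta)}\psi(r)\,dr=1-\alpha,\qquad\int_{r_-(\zeta)}^{r_+(\zeta)}r\psi(r)\,dr=-\zeta.\tag{10}$$
The *reserve test* accepts if $r_-(h/n^2)\le R\le r_+(h/n^2)$. It has exact level $\alpha$, because $R$ is independent of $h$ when $\beta=b$.

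**Lemma 3.** *Assume D1 and D2. For $n\ge n_0(\alpha,c_0)$ and every $(\delta,\theta)$ in (8), the power of the reserve test is at least that of the $t$-test plus $n^{-5}\Xi(\delta,\theta)$.*

Now use the reserve test with probability $1/n$ and the plug-in test otherwise. Average the acceptance indicator over this choice and over $\omega$, and apply Lemma 1. The *guarded FAB region* $\mathcal C_f$ is the set of values $b$ accepted by the resulting test. It is not randomized.

For large $n$ we have $n^{-6}>e^{-n^{2/5}}$. Combining the three lemmas, averaging over $\hat x$ and using (5) gives our first main result.

**Theorem 1.** *Assume (1), (6), D1 and D2. There is an $n_0$, depending only on $\alpha$ and $c_0$, such that for $n\ge n_0$, every estimator $f$ and every $(\beta,\gamma,\sigma,\eta,\kappa)$:*

1. $\Pr(\beta\in\mathcal C_f)=1-\alpha$;
2. $\Pr(b\in\mathcal C_f)<\Pr(b\in\mathcal C_t)$ *for every* $b\ne\beta$;
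3. $\mathrm E|\mathcal C_f|<\mathrm E|\mathcal C_t|$.

### 3.2 Asymptotic optimality

We next show that the safeguards have no first-order cost. In what follows the design, estimator, prior and parameters may all depend on $n$.

Let $U\sim N_p(\mu,\sigma^2I)$ and $m\hat\sigma^2/\sigma^2\sim\chi^2_m$ be independent. These are the sufficient statistics of the regression with $\beta$ known, and no noise has been added to them. Define the random variables
$$L_f(\mu)=|f(U,\hat\sigma)-\mu|_B^2/\sigma^2,\qquad J_f(\mu)=\max\{m,\ n_*-L_f(\mu)\}.$$
The loss $L_f$ is the prediction error in (4).

**Theorem 2.** *Assume (1), (6), D1 and D2, and let $|\mu|\le\sigma e^{n^{1/3}}$ and $|\nu|=O(\kappa\sqrt n)$. If $\Pr(L_f(\mu)\le\rho_n)\to1$ for some numbers $\rho_n\in[0,\operatorname{tr}B]$, then*
$$\mathrm E|\mathcal C_f|\le\frac{(2z+o(1))\,\sigma}{\kappa\sqrt{n_*-\rho_n}}.$$

For comparison, $\mathrm E|\mathcal C_t|\sim2z\sigma/(\kappa\sqrt m)$.

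To state the optimality result, fix $\sigma$ and $\kappa$ and let $\pi_n$ be any prior distribution for $\mu$. Let $f_\pi(U)=\mathrm E[\mu\mid U]$ be the posterior mean and write $J_\pi=J_{f_\pi}(\mu)$. The benchmark width is
$$W_n=\frac{2z\sigma}{\kappa}\,\mathrm E[J_\pi^{-1/2}],$$
where the expectation is over $\mu\sim\pi_n$ and $U$.

As usual in local asymptotic minimax theory, we exclude gains that disappear under a small perturbation of the parameters. For $K>0$ let
$$\mathcal R_K(\mathcal C)=\sup\left\{\int\mathrm E_{\beta,\,\mu+\Delta,\,\nu}|\mathcal C|\ \pi_n(d\mu):\ \beta\in\mathbb R,\ |\Delta|\le K\sigma,\ |\nu|\le K\kappa\sqrt n\right\}.$$
The shift $\Delta$ moves the mean response by at most $K\sigma/\sqrt n$ per observation, in root mean square.

**Theorem 3.** *Assume (1), (6) and D1, and let $\pi_n$ be any sequence of priors.*

1. *If D2 holds and $\pi_n(|\mu|>\sigma e^{n^{1/3}})\to0$, then for every $K$,*
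$$\limsup_{n\to\infty}\ \mathcal R_K(\mathcal C_{f_\pi})/W_n\le1.$$
2. *Every sequence of constant-coverage procedures $\mathcal C_n$ satisfies*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \mathcal R_K(\mathcal C_n)/W_n\ge1.$$
*If $J_\pi/\mathrm EJ_\pi\to1$ in probability, this also holds for procedures whose coverage is at least $1-\alpha$.*
3. *For every sequence of constant-coverage procedures and all sequences $\beta_n$ and $\nu_n$,*
$$\liminf_{n\to\infty}\ \frac1{W_n}\int\mathrm E_{\beta_n,\mu,\nu_n}|\mathcal C_n|\,\pi_n(d\mu)\ \ge\ e_\alpha=\frac{(1-\alpha)z_{1-\alpha}+\phi(z_{1-\alpha})}{z},$$
*where $\phi$ is the standard normal density.*

The competitors in item 2 may use $\pi_n$, $\sigma$ and $\kappa$, and may be arbitrarily wide where the prior is wrong. By items 1 and 2, a procedure that is everywhere better than the $t$-interval does asymptotically as well as any of them. For a randomized regressor the proof uses no shift, so the statement also holds for the ordinary prior expected width, maximized over $\beta$.

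Item 3 bounds what can be gained by dropping the supremum altogether. The number $e_\alpha$ is Pratt's (1961) constant, and $e_{0.05}\approx0.85$.

The lower bounds do not require D2. If $\operatorname{tr}B=o(n)$ then $W_n\sim\mathrm E|\mathcal C_t|$, so the $t$-interval already attains the bound in item 2, whatever the prior.

## 4 Examples

### 4.1 Sparse coefficients

Suppose that $\gamma$ has at most $s_n=o(n)$ nonzero entries and that the size bounds of Theorem 2 hold. Let $f$ be the least-squares fit on the best subset of $s_n$ columns. Then
$$|f(U)-\mu|\le2\max_{|S|\le2s_n}|P_S(U-\mu)|,$$
where $P_S$ projects onto the columns in $S$. A union bound gives $\mathrm EL_f=O(s_n\log(en/s_n))=o(n)$ for every $Z$. Under D1 and D2, the expected width of $\mathcal C_f$ is therefore at most $(2z+o(1))\sigma/(\kappa\sqrt{n_*})$. This estimator does not use $\sigma$.

For any prior on such vectors, the posterior mean has no larger expected loss. Hence $W_n\sim2z\sigma/(\kappa\sqrt{n_*})$.

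The ratio of this width to the UMAU width is $\sqrt{m/n_*}$. The table evaluates the ratio at the dimensions of the motif example of Hoff and Yu (2019), $n=287$ and $p=194$, taking $\operatorname{tr}H=np/(n+N)$. The entries are values of the asymptotic formula and are not simulation results.

| Unlabeled rows $N$ | $0$ | $n$ | $4n$ | randomized |
|---|---|---|---|---|
| $n_*$ | 93 | 190 | 248.2 | 287 |
| Width relative to UMAU | 1.00 | 0.70 | 0.61 | 0.57 |

Under their sparsity conditions, LDP-type intervals have asymptotic width $2z\sigma/(\kappa\sqrt n)$ (Zhang and Zhang, 2014; van de Geer et al., 2014). As far as width is concerned, this settles the conjectured connection with FAB in the present model. If $\operatorname{tr}H=o(n)$, the LDP width equals $W_n$ asymptotically, and $\mathcal C_f$ attains it with exact coverage for every $\gamma$. Otherwise the LDP width is below $W_n$ by the factor $\sqrt{n_*/n}$. If that factor has a limit below $e_\alpha$, item 3 shows that no constant-coverage procedure can match it.

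### 4.2 Normal priors

Let $\gamma\sim N_p(0,\tau^2I)$, as in Hoff and Yu (2019), with $\tau^2\operatorname{tr}(Z^\top Z)/\sigma^2$ bounded by a power of $n$. The loss of the posterior mean is a Gaussian quadratic form with eigenvalues at most one, so it is within $O_p(\sqrt n)$ of its mean. This gives
$$W_n\sim\frac{2z\sigma}{\kappa}\Big[m+\operatorname{tr}\big\{B\,(I+\tau^2ZZ^\top/\sigma^2)^{-1}\big\}\Big]^{-1/2}.$$
The trace is the number of observations recovered from the $p$ that least squares spends on $\gamma$. It tends to $\operatorname{tr}B$ as the prior concentrates and to zero as the prior becomes diffuse.

## 5 Discussion

In the model studied here, prior information about the nuisance coefficients can be used to its full first-order value without making the region worse at any parameter value. The reason is that the accuracy of an estimator of a high-dimensional mean can be checked from the data with a very small error probability. The remaining loss is small enough for a three-dimensional Stein effect to cover it.

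The results have several limitations. Coverage is averaged over $x$ and relies on (6), whereas the intervals of Hoff and Yu (2019) have exact coverage for every fixed design. We have not shown that $\mathcal C_f$ is an interval. Its convex hull has coverage at least $1-\alpha$, but our width bounds do not apply to the hull. The thresholds in Section 3.1 were chosen to keep the proofs short, and the resulting $n_0$ is very large. The theorems therefore establish what is attainable, and a practical version would need different tuning. Extensions to non-normal regressors and to $p\ge n$ remain open.

## Proofs

We take $\sigma=\kappa=1$. This only rescales $f$, and all bounds are uniform in $f$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $c_0$, and $n$ is assumed large in terms of these.

In the reduced model all of our tests are unchanged by $(w,x_2)\mapsto-(w,x_2)$, so in Lemmas 2 and 3 we may take $\delta>0$. Put
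$$e=u_1-\theta,\qquad\Sigma=I+\delta^2B,\qquad\bar\delta=\frac{\delta}{\sqrt{1+\delta^2}},\qquad c_\delta=(1+\delta^2)^{-m/2}.$$
Let $P$ be the law of the reduced model, and $P_0$ the law with $\delta=0$ and the same $\theta$. Under a third law $P^*$, let $(w,u_1,\omega)$ be distributed as under $P$, and let $x_2\sim N_m(0,I/(1+\delta^2))$ and $u_2\sim N_m(0,I)$ be independent of it and of each other. Then
$$\frac{dP}{dP^*}=c_\delta\,e^{kR},\qquad k=\delta|x_2||u_2|.\tag{11}$$
Under $P^*$, the variable $R$ has density $\psi$ and is independent of $(|x_2|,|u_2|,w,u_1)$. Also
$$Q=(1+\delta^2)|x_2|^2+|u_2|^2\sim\chi^2_{2m},\qquad k\le\bar\delta Q/2.$$

### Proof of Lemma 1

Among functions with values in $[0,1]$ and a given integral against $\psi$, the integral against $r\psi$ is smallest and largest for indicators of intervals ending at $-1$ and at $1$. Sliding an interval between these two positions gives $r_\pm$. If the interval is degenerate there is nothing more to prove.

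Otherwise let $l(r)$ be the linear function that equals $e^{kr}$ at $r_\pm$. By the two moment conditions,
$$\int(\chi-1_{[r_-,r_+]})\,e^{kr}\psi\,dr=\int(\chi-1_{[r_-,r_+]})\{e^{kr}-l(r)\}\psi\,dr.$$
By convexity the integrand on the right is nonnegative, and it vanishes if $k=0$. ∎

### Proof of Lemma 2

Write $\ell=\log n$. Let $A_t(\lambda)=\Pr(|\lambda+X|\le tS)$, where $X\sim N(0,1)$ and $qS^2\sim\chi_q^2$ are independent. This function is decreasing in $|\lambda|$.

*Step 1: conditional power.* Under $P$ and given $(u,\omega)$, the vectors
$$x_2\sim N_m\Big(\frac{\delta u_2}{1+\delta^2},\ \frac{I}{1+\delta^2}\Big),\qquad w\sim N_p(\delta B\Sigma^{-1}e,\ B\Sigma^{-1})$$
are independent. Hence $(1+\delta^2)qs^2\sim\chi^2_q$, independently of the numerators of $T$ and $T_G$. The $t$-test accepts with conditional probability $A_t(\lambda)$, where $\lambda=\bar\delta|u_2|$.

Define
$$D=2G^\top B\Sigma^{-1}e-|G|_B^2,\qquad Y_1=\frac{|u_2|^2}{1+\delta^2}+|G|_B^2,\qquad Y_2=\frac{|u_2|^2}{1+\delta^2}+D.$$
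The numerator of $T_G$ is conditionally normal with mean $\delta(Y_1+Y_2)/2$. Its variance lies between $(|u_2|^2+|G|_B^2)/(1+\delta^2)$ and $Y_1$. Let $\lambda'$ be its mean divided by its standard deviation. The lower bound on the variance gives the first inequality below. The upper bound and $(Y_1+Y_2)^2\ge4Y_1Y_2$ give the second:
$$P(|T_G|\le t'\mid u,\omega)\le A_{t'}(\lambda'),\qquad\lambda'^2\ge\lambda^2+\delta^2D.\tag{12}$$

*Step 2: accuracy of $\hat D$.* In Steps 2 and 3 assume $\delta\le n^{-1/10}$. Let $V=\Sigma^{-1}e-\omega/(a\hat\sigma)$. Given $u_2$, under either $P$ or $P^*$, the vectors $V$ and $U$ are jointly normal and uncorrelated. So $V$ is conditionally independent of $G$, with mean zero and covariance at most $\{1+(a\hat\sigma)^{-2}\}I$.

Define
$$\mathcal G=\big\{|\hat\sigma^2-1|\le\ell^{-2},\ \ |e|^2\le2n,\ \ |V^\top BG|\le\ell^{-2}\sqrt n\,|G|_B\big\}.$$
Since $a^2n=n^{7/15}$, normal and chi-squared tail bounds give
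$$P^*(\mathcal G^c)\le C\exp(-ca^2n/\ell^4)\le\exp(-n^{0.45}).\tag{13}$$
Now $\hat D-D=2(\hat\sigma^2-1)G^\top B\Sigma^{-1}e-2\hat\sigma^2V^\top BG$. Therefore
$$|\hat D-D|\le C\ell^{-2}\sqrt n\,|G|_B\quad\text{on }\mathcal G.\tag{14}$$
On $\mathcal A\cap\mathcal G$ we have $\hat D\ge0$, which forces $|G|_B\le C\sqrt n$. It follows that $D\ge|u_2|^2/(2\ell)$ on this event. By (12),
$$\lambda'^2\ge\lambda_1^2:=\{1+1/(2\ell)\}\lambda^2.$$

*Step 3: no power is lost on $\mathcal A\cap\mathcal G$.* Fix $(u,\omega)$ in this event and condition on it. Note that $\lambda\le\sqrt n$ and $n\delta^2\le C\lambda^2$.

Under $P_0$, the statistic $F$ has an $F$ distribution with $\operatorname{rank}B\ge c_0n$ and $q$ degrees of freedom. So $P_0(\mathcal H^c)\le Ce^{-c\ell^2}$. Let $\mathcal K=\mathcal H^c\cap\{|T_G|\le t'\}$. By the definition of $t'$,
$$\varepsilon:=P_0(\mathcal K)=A_{t'}(0)-A_t(0)\le Ce^{-c\ell^2}.$$
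In particular $t\le t'=z+o(1)$. The $t$-test accepts more often than the plug-in test by at least
$$\{A_t(\lambda)-A_t(\lambda_1)\}-\{A_{t'}(\lambda_1)-A_t(\lambda_1)\}+P(\mathcal K).\tag{15}$$
We bound the three terms in turn.

First, $-A_t'(\lambda)=2e^{-\lambda^2/2}\,\mathrm E[\phi(tS)\sinh(tS\lambda)]\ge c\lambda e^{-\lambda^2/2}$. Using $e^v-1\ge ve^{v/2}$ for $v\ge0$,
$$A_t(\lambda)-A_t(\lambda_1)\ge c\,e^{-\lambda_1^2/2}(e^{\lambda^2/(4\ell)}-1)\ge c\,e^{-\lambda_1^2/2}\,\ell^{-1}\lambda^2e^{\lambda^2/(8\ell)}.$$

Second, represent the $t$-statistic by a normal vector $X\in\mathbb R^m$ whose first coordinate has mean $\lambda_1$. Its likelihood ratio with respect to mean zero is $e^{\lambda_1X_1-\lambda_1^2/2}$. When the statistic is at most $t'$ in absolute value, $|X_1|\le t'|X|/\sqrt q$. Under mean zero the length and direction of $X$ are independent, so
$$A_{t'}(\lambda_1)-A_t(\lambda_1)\le\varepsilon\,e^{-\lambda_1^2/2}\,\mathrm E\cosh(\lambda_1t'\chi_m/\sqrt q)\le\varepsilon\,e^{-\lambda_1^2/2}(1+C\lambda^2e^{C\lambda}).$$
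The last step uses $\cosh v\le1+v^2e^v$, the bound $\mathrm Ee^{v\chi_m}\le e^{v\sqrt m+v^2/2}$, and $\lambda\le\sqrt n$.

Third, write $w=B^{1/2}x_0$, with $x_0$ standard normal on the range of $B$. The conditional density of $(x_0,x_2)$ relative to its null law is proportional to
$$\exp\{\delta(w^\top e+x_2^\top u_2)-\delta^2(|w|^2+|x_2|^2)/2\},\tag{16}$$
and the normalizing integral is at most $\exp\{\delta^2(|e|^2+|u_2|^2)/2\}$. The event $\mathcal K$ is unchanged when $(x_0,x_2)$ is multiplied by a nonzero number. We may thus replace the exponential of the linear term by its hyperbolic cosine, which is at least one. Also $\mathcal K$ is independent of $|x_0|^2+|x_2|^2$ under the null law. Jensen's inequality now gives $P(\mathcal K)\ge\varepsilon e^{-Cn\delta^2}\ge\varepsilon e^{-C\lambda^2}$.

Altogether, (15) is at least
$$\lambda^2e^{-\lambda_1^2/2}\big\{c\,\ell^{-1}e^{\lambda^2/(8\ell)}-C\varepsilon e^{C\lambda}\big\}.$$
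This is nonnegative for large $n$, because $C\lambda\le\lambda^2/(8\ell)+2C^2\ell$ and $\varepsilon\le Ce^{-c\ell^2}$.

*Step 4: the remaining events.* We need two general bounds. Since $|R|\le|T|/\sqrt q$, (11) and the Cauchy–Schwarz inequality give, for any event $E$,
$$P(E,\ |T|\le\ell)\le c_\delta P^*(E)^{1/2}\big(\mathrm E^*e^{\bar\delta\ell Q/\sqrt q}\big)^{1/2}\le c_\delta P^*(E)^{1/2}e^{C\bar\delta\ell\sqrt n}.\tag{17}$$
On $\mathcal A$ we have $1+|\theta|\le1+e^{n^{1/3}}|u_2|+|e|$. Markov's inequality for the eighth moment shows that, for $E\subset\mathcal A$,
$$P^*(E)^{1/2}\le P^*(E)^{1/4}\,\frac{Cn\,e^{2n^{1/3}}(1+\delta^2)}{1+|\theta|^2}.\tag{18}$$

Suppose $1/n\le\delta\le n^{-1/10}$, and let $E=\mathcal A\setminus\mathcal G$. By Step 3 the loss of power is at most $P(E,|T|\le\ell)$. By (13), (17) and (18), its ratio to $\Xi$ is at most
$$Cn^3\exp\{2n^{1/3}+C\ell n^{2/5}-n^{0.45}/4\}\le e^{-n^{2/5}}.$$

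Suppose $\delta<1/n$, and take the same $E$. This event is determined by $(u,\omega)$, so the two tests have the same $P_0$-probability of accepting on $E$. The ratio $dP/dP_0$ equals (16). By symmetry it may be replaced by its average $\bar\Lambda$ over the two signs of $(w,x_2)$. We have
$$\mathrm E_0(\bar\Lambda-1)^2=\mathrm E_0\cosh\{\delta^2(|w|^2+|x_2|^2)\}-1\le Cn^2\delta^4.$$
The loss is thus at most $Cn\delta^2P_0(E)^{1/2}$. Moreover $P_0(E)\le(\det\Sigma)^{1/2}P^*(E)\le2P^*(E)$ and $c_\delta\ge1/2$. The claim follows from (13) and (18).

Finally, suppose $\delta>n^{-1/10}$. Let $E=\mathcal A\cap\{F\le1+n^{-1/4}\}$ and $v=\log(1+\delta^2)\ge n^{-1/5}/2$. The loss is at most $P(\mathcal A\cap\mathcal H)=P(E,|T|\le\ell)$. Under $P^*$, the variable $F/(1+\delta^2)$ has the $F$ distribution of Step 3. Chi-squared tail bounds give
$$P^*(E)\le2e^{-cn\min(v,v^2)}\le2e^{-cn^{4/5}v}.$$
By (17) and (18), the ratio of the loss to $\Xi$ is at most
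$$Cn^2\exp\{2n^{1/3}+C\ell\sqrt n+3v-cn^{4/5}v\}.$$
Since $n^{4/5}v\ge n^{3/5}/2$, this is at most $e^{-n^{2/5}}$ for large $n$. ∎

### Proof of Lemma 3

Let $r_0=r_+(0)$, so that the $t$-test accepts when $|R|\le r_0$. Differentiating (10) gives $r_\pm'=-1/\{(r_+-r_-)\psi(r_\pm)\}$. We have $\sqrt m\,r_0\to z$, and $\psi(r/\sqrt m)/\sqrt m\to\phi(r)$ locally uniformly. Hence the functions $r_\pm$ are defined for $|\zeta|\le n^{-2}$ and satisfy $|r_\pm'|\le C$ there.

The derivative in $\zeta$ of $\int_{r_-}^{r_+}e^{kr}\psi\,dr$ is $-k$ times the average of $e^{kr}$ over $[r_-,r_+]$. At $\zeta=0$ it equals $-\sinh(kr_0)/r_0$, and elsewhere it is within a factor $e^{Ck|\zeta|}$ of that value. By (11), the gain in power over the $t$-test is at least
$$c_\delta n^{-2}\,\mathrm E^*\Big[\frac{\sinh(kr_0)}{r_0}\big\{h-Cn^{-2}kh^2e^{Ck/n^2}\big\}\Big].\tag{19}$$

Condition on $|x_2|$, $v=|u_2|$ and $\varrho=|x_3|$. Since $x_3\sim N_3(0,I)$, we can write $x_3=\varrho O$ and $u_3=\xi_0+\delta\varrho O$. Here $O$ is uniform on the unit sphere and independent of $\xi_0=\Pi(\theta+\epsilon_1)$.

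On $\mathbb R^3$ define $j(\xi)=1/(v^2+|\xi|^2)$ and $g(\xi)=v\,j(\xi)\,\xi$. These satisfy
$$\operatorname{div}g\ge vj,\qquad|g|^2\le v^2j,\qquad|\nabla j|\le j/v.$$
Let $\bar j=\mathrm E\,j(\xi_0+\delta\varrho O')$, where $O'$ is uniform on the unit ball. The divergence theorem, applied to $g(\xi)$ and to $(\xi-\xi_0)j(\xi)$, gives the conditional bounds
$$\mathrm E[O^\top g(u_3)]\ge\frac{\delta\varrho v}3\,\bar j,\qquad\mathrm E\,j(u_3)\le\Big(1+\frac{\delta\varrho}{3v}\Big)\bar j.$$
Now $h=|x_2|\varrho\,O^\top g(u_3)/(|x_2|^2+\varrho^2)$. Its conditional moments therefore satisfy
$$\mathrm E\,h\ge Y,\qquad k\,\mathrm E\,h^2\le(3v^2+k)Y\le4QY,\qquad\text{where } Y=\frac{k\varrho^2\bar j}{3(|x_2|^2+\varrho^2)}.$$
So (19) is at least
$$c_\delta n^{-2}\,\mathrm E^*\Big[\frac{\sinh(kr_0)}{r_0}\,Y\,\big\{1-Cn^{-2}Qe^{CQ/n^2}\big\}\Big].\tag{20}$$

Next condition on $\varrho$ and $|x_2|/v$, which are independent of $Q$. Then $k=k_0Q$ for some $k_0\le1/2$. Both $Y/k$ and $\sinh(k_0r_0Q)e^{-r_0Q/2}/Q$ are decreasing in $Q$. The law of $Q$, reweighted by $Y\sinh(kr_0)$, thus has a decreasing density with respect to the gamma law with shape $m+2$ and rate $(1-r_0)/2$. It is therefore stochastically smaller than that law. It follows that the reweighted mean of the expression in braces in (20) is at least $1-C/n\ge1/2$. The gain is then at least $c_\delta n^{-2}\mathrm E^*[kY]/2$.

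By D2 the third eigenvalue of $B$ is at least $c_0/2$. Jensen's inequality gives
$$\bar j\ge1/\{v^2+C(1+|\theta|^2)+\delta^2\varrho^2\}.$$
With $P^*$-probability at least $c$, both $(1+\delta^2)|x_2|^2$ and $v^2$ lie in $[1,2n]$, and $\varrho^2$ lies in $[1,2]$. On this event
$$kY\ge\frac{c\,n^{-2}\,\bar\delta^2}{(1+\delta^2)(1+|\theta|^2)}.$$
The gain is at least $cn^{-4}\Xi$, which exceeds $n^{-5}\Xi$ for large $n$. ∎

### Proof of Theorem 2

We begin with another lemma. Let $A(\lambda)=\Pr(|\lambda+X|\le z)$ with $X\sim N(0,1)$, and note that $\int A(\lambda)\,d\lambda=2z$.

**Lemma 4.** *Assume D1 and D2 and fix $M$. Uniformly in $f$, $|\delta|\le M/\sqrt n$ and $|\theta|\le2e^{n^{1/3}}$, the test defining $\mathcal C_f$ accepts in model (8) with probability at most $\mathrm E\,A\big(\delta\sqrt{J_f(\theta)}\big)+o(1)$.*

*Proof.* It suffices to treat the plug-in test. Given $\hat\sigma$, the vector $\xi=U-\theta$ is normal with mean zero and covariance $(1+a^2\hat\sigma^2)I+\delta^2B$. Since $(a^2+\delta^2)\sqrt n\to0$, the law of $(U,\hat\sigma)$ is within $o(1)$ in total variation of the law used to define $L_f(\theta)$. We may therefore work with $L=|f(U,\hat\sigma)-\theta|_B^2$ and $J=\max(m,n_*-L)$.

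We have $2G^\top B\xi-|G|_B^2=|\xi|_B^2-L$. Also $|\xi|_B^2=\operatorname{tr}B+o_p(n)$ and $|\xi-\Sigma^{-1}e|=o_p(\sqrt n)$. The argument for (13) shows that $P(\mathcal G)\to1$. Using (14), both $D$ and $\hat D$ equal
$$\operatorname{tr}B-L+o_p(\sqrt n)\,(|G|_B+\sqrt n).$$

On $\mathcal A\cap\mathcal G$ we know that $|G|_B\le C\sqrt n$ and $D\ge0$. Then (12) gives $\lambda'^2\ge\delta^2J-o_p(1)$.

The second condition in $\mathcal A$ holds with probability tending to one. Outside $\mathcal A$ we may thus assume that $\hat D\le Cn/\log n$. Either $L\ge\operatorname{tr}B$, or else $|G|_B\le|\xi|+\sqrt n$ and hence $\operatorname{tr}B-L=o_p(n)$. In both cases $J=m+o_p(n)$, so that $\lambda^2=\delta^2J+o_p(1)$.

The functions $A_t$ and $A_{t'}$ converge uniformly to $A$, and the lemma follows. ∎

Apply (5) with $b=\beta-\delta$. By Theorem 1 and Markov's inequality,
$$\Pr(b\in\mathcal C_f)\le\Pr(|\delta\chi_m+X|\le tS)\le C/(n\delta^2).$$
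The range $|\delta|>M/\sqrt n$ therefore contributes at most $C/(M\sqrt n)$ to (5), at every parameter value.

For $|\delta|\le M/\sqrt n$ we have $\theta=\mu+\delta\hat x$, and $|\delta\hat x|$ is bounded by a constant with probability tending to one. Normal laws with identity covariance whose means are a bounded distance apart are mutually contiguous. So $|f(U,\hat\sigma)-\mu|_B^2\le\rho_n$ still holds with probability tending to one when $U$ has mean $\theta$. This gives $J_f(\theta)\ge n_*-\rho_n-o_p(n)$.

By Lemma 4, this range contributes at most $2z/\sqrt{n_*-\rho_n}+o(n^{-1/2})$. Letting $M\to\infty$ completes the proof. ∎

### Proof of Theorem 3

Let $\mu\sim\pi_n$ and $U=\mu+e$, with $e\sim N_p(0,I)$. From now on put
$$G=\mathrm E[e\mid U]=U-f_\pi(U),\qquad d=e-G=f_\pi(U)-\mu,\qquad\Gamma=\operatorname{Cov}(e\mid U).$$
Let $d'$ be a conditionally independent copy of $d$ given $U$.

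The next lemma is the reason that no structure is needed on the prior. It is a form of overlap concentration; compare Barbier (2021). Its proof uses an identity familiar from the study of entropy along the heat flow (Villani, 2000).

**Lemma 5.** *Uniformly over all priors:*

1. $d^\top Bd'=o_p(n)$ *and* $|d|_B^2=\operatorname{tr}B-|G|_B^2+o_p(n)$;
2. $\mathrm E|f_\pi(U+\Delta)-f_\pi(U)|=O(n^{3/8})$, *uniformly over $|\Delta|\le K$ for each fixed $K$.*

*Proof.* Let $g$ be the marginal density of $U$, and write $\triangle$ for the Laplacian. Then
$$\nabla\log g=-G,\qquad\nabla^2\log g=\Gamma-I,\qquad X:=\triangle g/g=\mathrm E[\,|e|^2-p\mid U].$$
Suppose first that the prior has compact support. Multiply Bochner's identity
$$\tfrac12\triangle|\nabla\log g|^2=\|\nabla^2\log g\|_F^2+\nabla\log g\cdot\nabla\triangle\log g$$
by $g$ and integrate by parts. Since $\triangle\log g=X-|G|^2$, we obtain
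$$\mathrm E\|\Gamma-I\|_F^2=\mathrm EX^2-\tfrac12\mathrm E[X|G|^2].$$
Jensen's inequality gives $\mathrm EX^2\le2p$ and $\mathrm E|G|^4\le p(p+2)$. Hence
$$\mathrm E\|\Gamma\|_F^2\le Cn^{3/2}.\tag{21}$$
Truncation and Fatou's lemma extend (21) to every prior.

By (21), $\mathrm E(d^\top Bd')^2=\mathrm E\operatorname{tr}(B\Gamma B\Gamma)\le Cn^{3/2}$. Likewise $\mathrm E|d^\top BG|\le\mathrm E[\|\Gamma\|_F^{1/2}|G|]\le Cn^{7/8}$. Item 1 follows, because $|d|_B^2=|e|_B^2-2d^\top BG-|G|_B^2$.

The Jacobian of $f_\pi$ is $\Gamma$. We have $|\Gamma\Delta|^2\le\|\Gamma\|_F\,\Delta^\top\Gamma\Delta$ and $\mathrm E\Delta^\top\Gamma\Delta\le K^2$. By Hölder's inequality and (21), the $L^{4/3}$ norm of $|\Gamma\Delta|$ is at most $CKn^{3/8}$. Shifting $e$ by a vector of length at most $K$ has a likelihood ratio with fourth moment at most $e^{6K^2}$. Integrating the Jacobian along the segment from $U$ to $U+\Delta$, and using Hölder's inequality again, proves item 2. ∎

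Let $P_\delta$ be the law of model (8) with $\theta\sim\pi_n$, and evaluate $G$ at $U=u_1$. Define
$$\mathcal I=m+|G|_B^2,\qquad X_*=\mathcal I^{-1/2}\big(w^\top G+\sqrt m\;x_2^\top u_2/|u_2|\big).$$
Under $P_0$, the variable $X_*$ is standard normal and independent of $u_1$. By Lemma 5, $\mathcal I=J_\pi+o_p(n)$. Both quantities are at least $m$, so
$$2z\,\mathrm E_0\,\mathcal I^{-1/2}=(1+o(1))W_n.\tag{22}$$

**Lemma 6.** *Let $\Lambda_\delta=dP_\delta/dP_0$ and $\Lambda_\delta^*=\exp(\delta\sqrt{\mathcal I}X_*-\delta^2\mathcal I/2)$. Under D1, for each fixed $M$, we have $\mathrm E_0|\Lambda_\delta-\Lambda_\delta^*|\to0$ uniformly in $|\delta|\le M/\sqrt n$.*

*Proof.* The likelihood ratio is
$$\Lambda_\delta=\mathrm E_0[e^{\delta w^\top d}\mid u_1,w]\ \exp\{\delta(w^\top G+x_2^\top u_2)-\delta^2(|w|^2+|x_2|^2)/2\}.$$
By Lemma 5 there are numbers $\varepsilon_n\to0$ for which the event
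$$\mathcal T=\big\{\,\big||d|_B^2-\operatorname{tr}B+|G|_B^2\big|\le\varepsilon_nn\big\}$$
has probability tending to one. Let
$$Y=\mathrm E_0\big[1_{\mathcal T}\exp(\delta w^\top d-\delta^2|d|_B^2/2)\mid u_1,w\big].$$
Integrating over $w$ gives $\mathrm E_0Y=P_0(\mathcal T)\to1$. It also gives $\mathrm E_0Y^2=\mathrm E_0[1_{\mathcal T}1_{\mathcal T'}e^{\delta^2d^\top Bd'}]$, where $\mathcal T'$ is the corresponding event for $d'$. The last integrand is at most $e^{2M^2}$ and tends to one in probability. So $Y\to1$ in probability.

By the definition of $\mathcal T$, the conditional expectation in $\Lambda_\delta$ is at least
$$Y\exp\{\delta^2(\operatorname{tr}B-|G|_B^2-\varepsilon_nn)/2\}.$$
Up to $o_p(n)$, we have $|w|^2=\operatorname{tr}B$ and $|x_2|^2=|u_2|^2=m$. Therefore $\Lambda_\delta\ge(1-o_p(1))\Lambda_\delta^*$.

Both variables have mean one. Moreover $\mathrm E_0\Lambda_\delta^{*2}\le\mathrm E_0e^{\delta^2(m+|e|^2)}$ is bounded. It follows that $\mathrm E_0|\Lambda_\delta-\Lambda_\delta^*|=2\mathrm E_0(\Lambda_\delta^*-\Lambda_\delta)_+\to0$. ∎

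*Item 1.* We repeat the proof of Theorem 2, averaging over $\mu\sim\pi_n$. By Theorem 1, the event $|\mu|>e^{n^{1/3}}$ contributes $o(n^{-1/2})$.

For $|\delta|\le M/\sqrt n$ we have $\theta=\mu+\Delta'$, where $\Delta'=\Delta+\delta\hat x$. This vector is independent of $\mu$, and $|\Delta'|\le K+M(K+2)$ with probability tending to one. Using the same noise $e$ at both means, Lemma 5 gives $J_{f_\pi}(\mu+\Delta')=J_\pi+o_p(n)$, uniformly in such $\Delta'$. Lemma 4 now yields
$$\mathcal R_K(\mathcal C_{f_\pi})\le W_n+C/(M\sqrt n)+o(n^{-1/2}).$$
Since $W_n\ge2z/\sqrt n$ and $M$ is arbitrary, item 1 follows.

For the lower bounds we use one consequence of constant coverage. When $\beta=b$, the pair $(u_1,\hat x)$ is complete and sufficient for $(\mu,\nu)$. The remaining data, namely $u_2$ and the residuals from (6), are independent of this pair and have a fixed law. Thus (2) implies that, under this fixed law,
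$$\Pr(b\in\mathcal C_n\mid u_1,\hat x)=1-\alpha\quad\text{for almost every }(u_1,\hat x).\tag{23}$$

*Item 3.* Let $b=\beta_n-\delta$, and replace $u_1$ by $u_1-\delta\hat x$. The data then follow $P_\delta$, together with independent variables that do not enter the likelihood ratio. Conditioning on the new $u_1$ and $\hat x$ is equivalent to the conditioning in (23).

By Lemma 6 and the Neyman–Pearson lemma applied conditionally, the prior average of $\Pr(b\in\mathcal C_n)$ is at least
$$\mathrm E_0\,\Phi(z_{1-\alpha}-|\delta|\sqrt{\mathcal I})-o(1),$$
uniformly in $|\delta|\le M/\sqrt n$. Here $\Phi$ is the standard normal distribution function. Integrate over $\delta$ and let $M\to\infty$. Item 3 follows from (22) and the identity $\int\Phi(z_{1-\alpha}-|\lambda|)\,d\lambda=2ze_\alpha$.

*Item 2.* We choose a mixture of parameter values under which $\hat x$ carries no information about $\beta$, in the spirit of Kiefer and Schwartz (1965). Draw $\mu\sim\pi_n$ and $\nu\sim N_p(0,I)$ independently, and set $\Delta=-\beta(I+H)\nu$. For a randomized regressor take $\nu=\Delta=0$ instead. Then
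$$y_1=\mu+\beta w+\epsilon_1+\beta\{\hat x-(I+H)\nu\}.$$
The vector in braces is normal with covariance $H+H^2$, and is independent of $(\hat x,w,x_2)$. If $|\beta|\le K/(4\sqrt n)$, deleting it changes the law of the data by $O(\beta^2\sqrt n)=o(1)$ in total variation. Let $\bar Q_\beta$ be the law after this deletion.

Let $Q_\beta$ be the original mixture conditioned on $|\nu|\le2\sqrt n$. It is also within $o(1)$ of $\bar Q_\beta$. For $K\ge2$ it involves only values of $(\Delta,\nu)$ allowed in $\mathcal R_K$, so the expected width under $Q_\beta$ is at most $\mathcal R_K(\mathcal C_n)$.

Under $\bar Q_{b+\delta}$, with $u_1$ replaced by $u_1+b\hat x$, the data again follow $P_\delta$. The average of $\Lambda_\delta^*$ and $\Lambda^*_{-\delta}$ is $e^{-\delta^2\mathcal I/2}\cosh(\delta\sqrt{\mathcal I}X_*)$. Among events satisfying (23), its integral is smallest over $\{|X_*|\le z\}$. Lemma 6 therefore gives
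$$\tfrac12\{Q_{b+\delta}(b\in\mathcal C_n)+Q_{b-\delta}(b\in\mathcal C_n)\}\ge\mathrm E_0A(\delta\sqrt{\mathcal I})-o(1),\tag{24}$$
uniformly in $|\delta|\le M/\sqrt n$ and $|b|\le(K/4-M)/\sqrt n$.

Average (5) over $\beta$ uniform on $|\beta|\le K/(4\sqrt n)$, and keep only these pairs $(b,\delta)$. We obtain
$$\mathcal R_K(\mathcal C_n)\ge\Big(1-\frac{4M}K\Big)\int_{|\delta|\le M/\sqrt n}\mathrm E_0A(\delta\sqrt{\mathcal I})\,d\delta-o(n^{-1/2}).$$
Divide by $W_n$ and let $n$, then $K$, then $M$ tend to infinity. The bound follows from (22) and $\mathcal I\ge c_0n$.

If $J_\pi/\mathrm EJ_\pi\to1$ in probability, Lemma 6 remains true with the constant $\mathrm EJ_\pi$ in place of $\mathcal I$ in $\Lambda^*_\delta$, keeping the same $X_*$. Coverage at least $1-\alpha$ implies $\bar Q_b(b\in\mathcal C_n)\ge1-\alpha-o(1)$. The unconditional Neyman–Pearson lemma then gives (24), and the rest of the argument is unchanged. ∎
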